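# On the Exact Error of Spectral Clustering for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the limiting misclustering rate of k-means on the leading adjacency eigenvectors when the signal-to-noise ratio is constant. The main step is a theorem about k-means itself. For an equal-weight mixture of $K$ standard Gaussians centered at the vertices of a regular simplex, the unique global minimizer of the k-means cost induces the Bayes partition. We prove this at every separation, however small, when $K$ exceeds an absolute constant, and for every $K$ when the separation exceeds an absolute constant. For centers constrained to have equal length, we prove it without restriction. In the same ranges, this gives an explicit formula for the error of spectral clustering in the balanced planted partition model, down to the Kesten–Stigum threshold $\theta=1$. When one community is small the behavior is different: the algorithm jumps from failure to consistency at $\theta^2=1+2/\pi$.

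## 1 Introduction

Dividing a network into communities is a basic task in the analysis of relational data, and the stochastic block model [6] is the usual setting for comparing methods. The simplest popular method is spectral clustering. It represents each node by its entries in the $K$ leading eigenvectors and groups the resulting points by k-means.

The paper [1] proves that this method is consistent in sparse block models (see also [9, 15]). Consider $K$ equal communities, with edge probability $p$ inside communities and $q\le1/2$ between them, and put
$$\theta=\frac{n(p-q)}{K\sqrt{nq(1-q)}}.$$
The guarantees of [1, 9] need $\theta^2\gtrsim K$ and bound the error by $O(\theta^{-2})$. The simulations in [1] show two abrupt transitions, one in $p-q$ and one in the size of the smaller community, and explaining them is left open there.

The eigenvectors are not the main obstacle. For $\theta>1$ their rows behave like a sample from a Gaussian mixture. But when $\theta$ is constant the components overlap, and near $\theta=1$ the mixture is close to a single Gaussian. Comparing the optimal k-means cost with the cost of the true partition then says almost nothing. One has to solve the nonconvex k-means problem for the mixture exactly.

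**Contribution of this paper**

1. We solve the k-means problem for the simplex Gaussian mixture whenever the number of components or their separation exceeds an absolute constant. For centers of equal length we solve it in all cases (Theorem 2).
2. In these cases we show that the error of spectral clustering converges to
$$1-\int\varphi\Big(t-\sqrt{K(\theta^2-1)}\Big)\,\Phi(t)^{K-1}\,dt,$$
which is the Bayes error of the limiting embedding (Theorem 6).
3. For one small community we find a discontinuous transition at $\theta^2=1+2/\pi$, caused by the k-means step (Theorem 7).

For unconstrained k-means, items 1 and 2 leave open a bounded range of separations for finitely many $K$.

**Related work** The sharpest analyses of spectral clustering determine the exponent of the error as the signal-to-noise ratio diverges [2, 10, 20]. At constant signal-to-noise ratio, the threshold $\theta=1$ and the eigenvector overlaps are known [3], and Nadakuditi and Newman [12] calculated the error for two communities rounded by signs. Stephan and Zhu [17] bound the error of k-means on Bethe–Hessian eigenvectors up to a constant factor. We know of no earlier exact limit for k-means rounding with $K\ge3$.

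Population k-means problems with two centers are studied in [4, 19]. For a single Gaussian, Gou and Long [5] find the optimal three centers with computer assistance. They use a bound in which each center contributes a term depending only on its norm, and our bound has the same feature.

Our starting point is Mulgund's proof of the weak simplex conjecture [11], which concerns a single Gaussian and vectors of equal length. The added common Gaussian coordinate, the function $G$ below and the argument for Lemma 3 come from that paper. The new steps are an interpolation argument that aligns the centers with the mixture components (Lemma 4) and the control of unequal lengths uniformly in the separation (Lemma 5).

## 2 Stochastic block model and spectral clustering

Each node $i\in[n]$ has a label $g(i)\in[K]$, recorded in an $n\times K$ membership matrix $\Psi$, and community $k$ has $n_k$ nodes. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $B_{g(i)g(j)}$. In the *planted partition model*, $B_{kk}=p$ and $B_{k\ell}=q<p$ for $k\ne\ell$. As in [1], $\mathrm{Err}_n$ is the fraction of misclustered nodes, minimized over relabelings.

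**Additional notation** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Convergence in $W_2$ means weak convergence together with convergence of second moments.

**A spectral clustering algorithm** We study the procedure of [1].

> **Algorithm 1**
> 1. Let $\hat U\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors of $A$ for the $K$ eigenvalues largest in absolute value, in that order.
> 2. Return a $(1+\epsilon)$-approximate k-means clustering of the rows of $\hat U$ into $K$ groups.

**Remark 1.** We take $\epsilon=\epsilon_n\to0$. For fixed $K$, even $\epsilon=0$ is achievable in polynomial time [7]. By *Algorithm 1′* we mean the variant that drops the first column of $\hat U$ and requires the $K$ centers to have a common length, which is optimized too.

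## 3 Analysis

We first describe the limiting mixture. Fix $K\ge2$, $d\ge K-1$ and $s>0$. In $\mathbb R^{d+1}$ put $\mathbf 1=e_1+\dots+e_K$ and $\bar e_k=e_k-\mathbf 1/K$. Let $J$ be uniform on $[K]$, let $Y\sim N(se_J,I)$ given $J$, and let $X$ be the projection of $Y$ onto $\mathbf 1^\perp$. Then $X$ is a $d$-dimensional Gaussian mixture with means $s\bar e_k$. Its Bayes classifier picks the largest of the first $K$ coordinates.

Let $M=\max_{k\le K}Y_k$, and put
$$F(t)=\Pr(M\le t)=\Phi(t-s)\Phi(t)^{K-1},\qquad \sigma=\frac{K\,\mathbb EM-s}{K-1}.$$
For $c_1,\dots,c_K\in\mathbf 1^\perp$, let $\mathrm{cost}(c)=\mathbb E\min_k\|X-c_k\|^2$.

### 3.1 Optimality of the Bayes partition

Proofs are in the Supplementary Material.

**Theorem 2 (k-means finds the Bayes partition).** *There is an absolute constant $C_0$ such that the following holds for all $K\ge2$, $d\ge K-1$ and $s>0$.*

*(a) If $\max(K,s)\ge C_0$, then $(\sigma\bar e_1,\dots,\sigma\bar e_K)$ is, up to order, the unique minimizer of the cost.*

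*(b) For every $K$ and $s$, it is, up to order, the unique minimizer subject to $\|c_1\|=\dots=\|c_K\|$.*

The proof has three steps. Put $r=\varphi/\Phi$, $b(t)=t+r(t)$ and $v=b'=1-rb$. The function $b$ increases from $0$ to $\infty$, and $v$ increases from $0$ to $1$ with $v'>0$ [16]. Define
$$G(b(t))=-\log\Phi(t)-r(t)^2/2,$$
with $G=\infty$ on $(-\infty,0]$, and let $a=-G'$. Differentiation gives
$$a(b(t))=r(t),\qquad G''(b(t))=1/v(t)-1. \tag{1}$$
So on $(0,\infty)$ the function $G$ decreases from $\infty$ to $0$, with $G''>0$ and $G'''<0$.

The first step bounds the Gaussian measure of a polyhedron one facet at a time.

**Lemma 3 (Measure of a polyhedron).** *Let $\zeta$ be a standard Gaussian vector. For unit vectors $\nu_k$, numbers $t_k$ and any vector $w$,*
$$\Pr\big(\langle\nu_k,\zeta\rangle\le t_k\text{ for all }k\le K\big)\ge\exp\Big(-\tfrac12\|w\|^2-\sum_kG\big(t_k+\langle\nu_k,w\rangle\big)\Big).$$

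The second step applies this bound to each component of the mixture and averages. For a level $t\in\mathbb R$, put
$$a_0=r(t),\quad a_1=r(t-s),\quad b_0=b(t),\quad b_1=b(t-s),$$
$$D=b_0-b_1\in(0,s),\qquad h=(K-1)G(b_0)+G(b_1).$$
Call $y\in\mathbb R^{d+1}$ *admissible* if $\langle y,\mathbf 1\rangle=1$. For such $y$, put $x=\|y\|\ge K^{-1/2}$, $\omega=1-1/x$, and
$$\beta=\frac{b_0-\sigma/2}{x}+\frac{\sigma x}{2},\qquad S(y,t)=\sum_{j=1}^K\min\Big\{G\Big(\beta-\frac{D\langle y,e_j\rangle}{x}\Big),\,1+h\Big\}-h .$$

**Lemma 4 (Directions of the centers).**

*(i) For admissible $y_1,\dots,y_K$, let $N=\max_k\{\langle y_k,Y\rangle-\sigma(\|y_k\|^2-1)/2\}$. Then*
$$1-\frac{\Pr(N\le t)}{F(t)}\le\frac1K\sum_kS(y_k,t). \tag{2}$$

*(ii) If $\beta>D$, then*
$$S(y,t)\le(K-1)G(\beta)+G(\beta-D)-\omega D\,a(\beta)-h. \tag{3}$$
*For $x=1$ the right side is $0$, and the inequality is strict unless $y\in\{e_1,\dots,e_K\}$.*

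This already gives part (b). For $x\ne1$ no comparison holds level by level, and the third step integrates over $t$.

We first modify $S$ at low levels. Assume $\sigma\ge4$, and call $(y,t)$ *blocked* if $\beta\le\min(2,b_0/2)$. By the arithmetic–geometric mean inequality,
$$\beta_+^2\ge2\sigma b_0-\sigma^2, \tag{4}$$
so a blocked pair has $t<b_0\le2\sigma/3$. Define
$$S^*(y,t)=\begin{cases}2K&\text{if $(y,t)$ is blocked},\\ \max(S,-1)&\text{if it is not blocked and }t\le2\sigma/3,\\ S&\text{if }t>2\sigma/3.\end{cases}$$
Inequality (2) remains true with $S^*$. If no center is blocked, then $S^*\ge S$ for each of them. If one is blocked, the right side exceeds $1$.

**Lemma 5 (Lengths of the centers).** *There is an absolute constant $C_0$ such that, if $\max(K,s)\ge C_0$, then $\sigma\ge4$ and $\int F(t)S^*(y,t)\,dt<0$ for every admissible $y$ with $\|y\|\ne1$.*

### 3.2 Application to Planted Partition Models

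#### 3.2.1 The case of equal sizes

**Theorem 6 (Exact error).** *Consider the planted partition model with $K$ fixed and $n_k/n\to1/K$. Put $\tau=nq(1-q)$, and assume*
$$\frac{\tau}{\log n}\to\infty,\qquad\frac{n(p-q)}{K\sqrt\tau}\to\theta\in(1,\infty).$$
*Let $s=\sqrt{K(\theta^2-1)}$. If $\max(K,s)\ge C_0$, then Algorithm 1 satisfies*
$$\mathrm{Err}_n\to1-\int\varphi(t-s)\Phi(t)^{K-1}dt\quad\text{in probability}. \tag{5}$$
*Algorithm 1′ satisfies (5) for every $K\ge2$ and every $\theta>1$.*

The limit in (5) is at most $Ke^{-K(\theta^2-1)/4}$. As $\theta\downarrow1$ it equals
$$1-\frac1K-\mu_K\sqrt{\frac{\theta^2-1}{K}}+O(\theta^2-1),$$
where $\mu_K$ is the expected maximum of $K$ independent standard normals. So the error leaves the level of random guessing continuously, with infinite slope. For large $K$ it falls from nearly $1$ to nearly $0$ at $\theta^2=1+(2+o(1))K^{-1}\log K$.

#### 3.2.2 The case of one small community

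**Theorem 7 (A discontinuous transition).** *Let $K=2$, and let the first community $\mathcal C$ have size $m=o(n)$. Put $\tau=nB_{22}(1-B_{22})$, and assume*
$$\frac{\tau}{\log n}\to\infty,\quad\frac{m\tau}n\to\infty,\quad B_{12}-B_{22}=o\Big(\frac\tau n\Big),\quad\frac{m(B_{11}-B_{12}^2/B_{22})}{\sqrt\tau}\to\theta\in(1,\infty).$$
*Let $\hat{\mathcal C}$ be the smaller cluster returned by Algorithm 1. The following limits hold in probability.*

*(a) If $\theta^2>1+2/\pi$, then $|\hat{\mathcal C}\triangle\mathcal C|/m\to0$.*

*(b) If $\theta^2<1+2/\pi$, then $|\hat{\mathcal C}|/n\to1/2$ and $\mathrm{Err}_n\to1/2$.*

This covers the planted partition model with $n/\sqrt\tau\ll m\ll n$, where $\theta=\lim2m(p-q)/\sqrt\tau$. It also covers a clique planted in $G(n,1/2)$, for which the critical size is $\sqrt{(1+2/\pi)n}$.

Both theorems use the following description of the eigenvectors.

**Lemma 8 (Limit of the embedding).** *In both settings, in probability, the first column of $\hat U$ is within $o(1)$ of a constant unit vector, and the following holds.*

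*(i) In the setting of Theorem 6, multiply the remaining columns by $\theta\sqrt n$. After a linear isometry, the joint empirical law of labels and rows converges in $W_2$ to the law of $(J,X)$ with $d=K-1$.*

*(ii) In the setting of Theorem 7, the second column is, up to sign,*
$$\sqrt{1-\theta^{-2}}\,\frac{1_{\mathcal C}}{\sqrt m}+\theta^{-1}\xi+o(1),$$
*where the empirical law of the entries of $\sqrt n\,\xi$ converges in $W_2$ to $N(0,1)$.*

## 4 Numerical Examples

We evaluate the limiting formulas at the parameters of the two experiments in [1]. No new simulations are reported.

The first experiment has $n=1000$ and $K=5$. The curve $\theta=1$ is $p-q\approx0.158\sqrt{q(1-q)}$. It peaks at $q=1/2$, where [1] observes the widest region of failure. At $q=1/2$, formula (5) gives the following values.

| $p-q$ | 0.079 | 0.087 | 0.106 | 0.132 |
|---|---|---|---|---|
| $s$ | 0 | 1 | 2 | 3 |
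| limit in (5) | 0.80 | 0.51 | 0.21 | 0.05 |

For $K=5$, Theorem 6 establishes the last three limits for Algorithm 1′. For Algorithm 1 it applies once $s\ge C_0$.

The second experiment has $n=500$, $K=2$ and $q=1/2$. For $p$ near $q$, the second eigenvector becomes informative at $m(p-q)\approx5.6$. The transition of Theorem 7 comes later, at $m(p-q)\approx7.2$.

## 5 Discussion

For equal communities, in the range of Theorem 6, k-means attains the Bayes error of the spectral embedding. Methods that use more of the graph than these eigenvectors may do better. For a small community, k-means can prefer to split the noise even when the eigenvector isolates the community.

Our results fall short in one main respect. The proof of Lemma 5 gives no numerical value for $C_0$, and unconstrained k-means is not settled when both $K$ and $s$ are below $C_0$. We expect Theorem 2(a) to hold there too. By (2), it would suffice to show that $\int FS(y,t)\,dt<0$ whenever $\|y\|\ne1$. We also do not treat $\theta\le1$, or heuristics that may stop at a local minimum.

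## Supplementary Material

### Technical proofs

**Proof of Theorem 2.** (a) Given centers $c_k$, the vectors $y_k=c_k/\sigma+\mathbf 1/K$ are admissible, and
$$\langle y_k,Y\rangle=\frac{\langle c_k,X\rangle}{\sigma}+\frac{\langle\mathbf 1,Y\rangle}K,\qquad\|y_k\|^2=\frac{\|c_k\|^2}{\sigma^2}+\frac1K.$$
Expanding the square shows that $\mathrm{cost}(c)+2\sigma\,\mathbb EN$ does not depend on $c$. The centers $\sigma\bar e_k$ give $y_k=e_k$ and $N=M$. By (2) with $S^*$,
$$\mathbb EN-\mathbb EM=\int\big(F(t)-\Pr(N\le t)\big)dt\le\frac1K\sum_k\int F(t)S^*(y_k,t)\,dt.$$

A term with $\|y_k\|\ne1$ is negative by Lemma 5. If $\|y_k\|=1$, then $\beta=b_0$ and no level is blocked. By Lemma 4(ii), that term is at most $0$, and it is negative unless $y_k\in\{e_1,\dots,e_K\}$. Finally, if all the $y_k$ lie in this set but some $e_j$ is missing, then $\mathbb EN<\mathbb EM$ directly.

(b) Write $c_k=\rho c_k^0$ with $\rho\ge0$ and $\|c_k^0\|^2=1-1/K$. Then $y_k=c_k^0+\mathbf 1/K$ is an admissible unit vector. Lemma 4 gives $\mathbb EN\le\mathbb EM$, that is,
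$$\mathbb E\max_k\langle c_k^0,X\rangle\le\mathbb EM-s/K=(1-1/K)\sigma.$$
As in (a), equality holds only if the $c_k^0$ are the $\bar e_k$ in some order. Hence
$$\mathrm{cost}(c)\ge\mathbb E\|X\|^2-(1-1/K)(2\rho\sigma-\rho^2),$$
and the right side is uniquely minimized at $\rho=\sigma$. □

**Proof of Lemma 3.** We use [11, Lemma 4.1], a special case of a theorem of Milman, Nakamura and Tsuji that builds on [13]. It states that if $f_k:\mathbb R\to[0,\infty)$ are bounded and log-concave, with $\mathbb Ef_k(Z)>0$ and $\mathbb EZf_k(Z)=0$, then
$$\mathbb E\prod_kf_k(\langle\nu_k,\zeta\rangle)\ge\prod_k\mathbb Ef_k(Z).$$

We may assume that the exponent in the lemma is finite for some $w$. It tends to $-\infty$ at infinity and at the boundary of its open domain, so it has a maximizer $w$. It suffices to treat this $w$. Put $\beta_k=t_k+\langle\nu_k,w\rangle$. Stationarity gives $w=\sum_ka(\beta_k)\nu_k$.

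Take $f_k(z)=e^{a(\beta_k)z}1\{z\le\beta_k\}$. Completing the square and using (1) gives $\mathbb EZf_k(Z)=0$ and $\mathbb Ef_k(Z)=e^{-G(\beta_k)}$. Also,
$$\mathbb E\prod_kf_k(\langle\nu_k,\zeta\rangle)=\mathbb E\big[e^{\langle w,\zeta\rangle};\ \langle\nu_k,\zeta\rangle\le\beta_k\ \forall k\big]=e^{\|w\|^2/2}\Pr\big(\langle\nu_k,\zeta\rangle\le t_k\ \forall k\big).\quad□$$

**Proof of Lemma 4.** (i) Write $x_k$ and $\beta_k$ for the values of $x$ and $\beta$ at $y_k$, and put $y_{kj}=\langle y_k,e_j\rangle$. Given $J=j$, the event $N\le t$ is the polyhedron of Lemma 3 with
$$\nu_k=\frac{y_k}{x_k},\qquad t_k=\frac{t+\sigma(x_k^2-1)/2-sy_{kj}}{x_k}.$$
Choose $w=a_0\mathbf 1+(a_1-a_0)e_j$. Since $D=s+a_0-a_1$ and $y_k$ is admissible,
$$t_k+\langle\nu_k,w\rangle=\beta_k-Dy_{kj}/x_k.$$
Let $G_{kj}\ge0$ be the value of $G$ at this point. The definition of $G$ gives $F(t)=e^{-\|w\|^2/2-h}$. Therefore
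$$1-\frac{\Pr(N\le t\mid J=j)}{F(t)}\le1-e^{h-\sum_kG_{kj}}\le\sum_k\min(G_{kj},1+h)-h,$$
where the last step uses $1-e^{-u}\le\min(u,1)$. Average over $j$ and exchange the two sums.

(ii) The function $f(z)=G(\beta-Dz)$ has $f''>0$ and $f'''>0$ on $z\le1$. The quadratic
$$Q(z)=f(0)+f'(0)z+\big(f(1)-f(0)-f'(0)\big)z^2$$
has a positive leading coefficient. By the remainder formula for Hermite interpolation, $f(z)-Q(z)=f'''(z')z^2(z-1)/6$ for some $z'\le1$. So $f\le Q$ on $z\le1$, with equality only at $0$ and $1$.

The numbers $z_j=\langle y,e_j\rangle/x$, for $j\le K$, satisfy $\sum z_j=1/x$ and $\sum z_j^2\le1$. Hence
$$\sum_jf(z_j)\le(K-1)f(0)+f(1)+(1/x-1)f'(0),$$
which gives (3). If $x=1$, then $\beta=b_0$ and $\beta-D=b_1$, and equality forces every $z_j$ to be $0$ or $1$. □

**Proof of Lemma 5.** Take any sequence of $(K,s,d,y)$ with $\max(K,s)\to\infty$ and $x\ne1$. It suffices to find a subsequence along which the conclusion eventually holds. The constants $C,c>0$ may depend on the sequence, but not on its index or on $t$.

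*Step 1: Preliminaries.* Put $K'=K-1$. In law, $M=\max(s+Z,M')$, where $M'$ is the maximum of $K'$ further independent standard normals. Let $L=\mathbb EM'$. We use two classical facts.

- A 1-Lipschitz function $V$ of a standard Gaussian vector satisfies $\mathbb Ee^{\eta(V-\mathbb EV)}\le e^{\eta^2/2}$ for all real $\eta$. We call this concentration.
- As $K\to\infty$, $L=\sqrt{2\log K}+o(1)$ and $\mathbb E|M'-L|\to0$.

Note that
$$\delta:=\sigma-s=\frac K{K'}\,\mathbb E(M'-s-Z)_+\ge0,\qquad\sigma-\mathbb EM=\delta/K.$$
After passing to a subsequence, one of two cases holds.

- **Case A:** $s-L\to\Delta\in[-\infty,\infty)$. Then $K\to\infty$ and $\sigma=L+\mu+o(1)$, where $\mu=\mathbb E(Z+\Delta)_+$.
- **Case B:** $s-L\to\infty$. Then $\delta\le1/(s-L)$, because $\mathrm{Var}(M'-Z)\le2$ and $(w-\eta)_+\le w^2/(4\eta)$ for $\eta>0$.

In both cases $\sigma\to\infty$, $\sigma=\mathbb EM+o(1)$, and eventually $\log K\le\sigma^2/2+\sigma$.

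The density of $M$ is $F\lambda$, where $\lambda=K'a_0+a_1$. The part $K'Fa_0$ corresponds to the event $M'>s+Z$, and the other part satisfies $Fa_1\le\varphi(t-s)$. In particular,
$$\int Fa_0\le\min\{1/K',\ \Phi(-s/\sqrt2)\}\le e^{-c\sigma^2}. \tag{6}$$

The derivatives $(Fa_i)'=Fa_i(\lambda-b_i)$, for $i=0,1$, integrate to zero. Hence
$$\mathbb EM=K'\int Fa_0(\lambda-a_0)+\int Fa_1(s+K'a_0)=s+K'\int Fa_0(\lambda-D),$$
and so
$$\int F(\lambda b_0-Da_0)=\mathbb EM+\frac{\mathbb EM-s}{K'}=\sigma. \tag{7}$$

Put
$$\alpha=\sigma(x-1)\ne0,\qquad z=b_0-\sigma,\qquad u=b_0-\beta=\frac{\alpha(z-\alpha/2)}{\sigma x}.$$
Then $\omega=\alpha/(\sigma x)$, $\beta-D=b_1-u$ and $|z|\le|t-\sigma|+1$.

We divide the levels into three zones. The *central* zone is $|t-\sigma|\le\sigma^{1/4}$, and the *left* and *right* zones lie on either side of it. In the central zone, $b_1\ge b(t-\sigma)\ge c\sigma^{-1/4}$.

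Write $\mathrm{poly}$ for any quantity bounded by $C(\sigma+|t|+\lambda+h)^C$. We have $h\le\log(1/F)$ and $\lambda\le C(\sigma+|t|)\log(1/F)$. Thus $F\cdot\mathrm{poly}\le C(\sigma+|t|)^CF^{1/2}$, and concentration gives
$$\int_{\rm left}F\cdot\mathrm{poly}\cdot e^{C|z|}\,dt=O(\sigma^{-2}). \tag{8}$$

*Step 2: Two pointwise bounds.* By (1) and the usual asymptotics of Mills' ratio, for $w>0$,
$$a(w)\asymp(1+1/w)e^{-w^2/2},\qquad w\le\frac{G''(w)}{a(w)}\le w+\frac Cw,\qquad G(w)\le\frac{a(w)}w. \tag{9}$$
Also $b(t)+1/b(t)\le C(1+|t|)$.

First suppose $u\le b_1/2$. Then the pair is not blocked, and (3) reads $S\le\Lambda+R$, where
$$\Lambda=\lambda u-\omega Da_0,\qquad R=K'R_0+R_1+R_2,$$
$$R_i=G(b_i-u)-G(b_i)-a_iu\quad(i=0,1),\qquad R_2=\omega D\big(a_0-a(\beta)\big).$$
With $\Xi_i=(b_i+|u|+1/b_i)e^{b_i|u|}$, Taylor's formula and (9) give
$$R_i\le Ca_iu^2\,\Xi_i\quad(i=0,1),\qquad|R_2|\le C\sigma a_0|\omega u|\,\Xi_0. \tag{10}$$
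The function $\Lambda$ is defined at every level, and (7) gives
$$\int F\Lambda=-\frac{\alpha^2}{2\sigma x}. \tag{11}$$

Next suppose $t\le\sigma$ and $u>0$, so that $\beta\le\sigma+1$. We claim that
$$S^*\le\mathrm{poly}+CK\,\frac{e^{-\beta_+^2/2}}{1+\beta_+}. \tag{12}$$
There are three possibilities.

- If the pair is blocked, then $\beta\le2$ and (12) is clear.
- If it is not blocked and $\beta\le2$, then $b_0<4$. So $K\le2\lambda/a_0\le C\lambda$, and $S\le K(1+h)\le\mathrm{poly}$.
- If $\beta>2$, at most $D^2\sigma^2\le\sigma^4$ indices $j$ have $D\langle y,e_j\rangle/x>1/\sigma$. Thus $S\le\sigma^4(1+h)+KG(\beta-1/\sigma)$, and (9) applies.

Pass to a further subsequence along which $\alpha$ converges in $[-\infty,\infty]$.

*Step 3: $\alpha\to\alpha_\infty\in\mathbb R$.* Here $x\to1$ and $|u|+|\omega|\le C|\alpha|(1+|z|)/\sigma$. By (11), it suffices to show that
$$\limsup\frac{\sigma}{\alpha^2}\int F(S^*-\Lambda)<\frac12. \tag{13}$$

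In the left zone, $b_0|u|\le C(1+|z|)$. We claim that $S^*-\Lambda\le\alpha^2\,\mathrm{poly}\cdot e^{C|z|}$ there. If $u\le b_1/2$, this follows from (10) and the inequality $S^*-\Lambda\le R_++\Lambda^2$. If $u>b_1/2$, then $1\le4u^2/b_1^2\le\alpha^2\,\mathrm{poly}$. The claim then follows from (12), because
$$Ke^{-\beta_+^2/2}\le C\lambda e^{(b_0^2-\beta_+^2)/2}\le C\lambda e^{b_0u}.$$
By (8), the left zone contributes at most $C\alpha^2/\sigma^2$.

In the other two zones, eventually $u\le b_1/2$ and $S^*=S$. In the right zone $b_0|u|\le z^2/10$, so $R\le C\alpha^2\lambda t^Ce^{z^2/10}$. By concentration of $M$, this zone also contributes at most $C\alpha^2/\sigma^2$.

In the central zone, (6) and (10) show that $R_2$ contributes $O(\alpha^2/\sigma^2)$. The term $R_1$ contributes at most
$$\frac{C\alpha^2}{\sigma^2}\int(1+|t-s|)e^{C|z|}Fa_1\,dt=O(\alpha^2/\sigma^2),$$
by the Cauchy–Schwarz inequality and $Fa_1\le\min\{\varphi(t-s),F\lambda\}$.

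It remains to bound the contribution of $K'R_0$. Let $\kappa=\sigma+2\sigma^{1/4}$ and $\chi(w)=e^w-1-w$. By (9), $G''/a\le\kappa$ between $b_0$ and $\beta$. For either sign of $u$, this gives $R_0\le a_0\chi(\kappa u)/\kappa$. So the contribution is at most
$$\kappa^{-1}\,\mathbb E\big[\chi(\kappa u);\ M'>s+Z\big],$$
with $u$ evaluated at $t=M$. Here $\kappa u=(1+o(1))(\alpha z-\alpha^2/2)$, and $\chi(\kappa u)/\alpha^2\le Ce^{C|z|}$ is uniformly integrable.

In Case B, the event $M'>s+Z$ has vanishing probability, and (13) follows.

In Case A, its probability tends to $\Phi(-\Delta)$, and on it $z\to-\mu$. So the left side of (13) is at most $\Phi(-\Delta)\psi(-\mu)$, where
$$\psi(w)=\frac{\chi(\alpha_\infty w-\alpha_\infty^2/2)}{\alpha_\infty^2},$$
read as $w^2/2$ if $\alpha_\infty=0$. If $\Delta=-\infty$, this bound is $\psi(0)<1/2$. If $\Delta$ is finite, let $V=(Z+\Delta)_+-\mu$. Concentration gives $\mathbb E\psi(V)\le1/2$. The event $Z+\Delta\le0$ contributes $\Phi(-\Delta)\psi(-\mu)$ to this expectation, and its complement contributes a positive amount. This proves (13).

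*Step 4: $|\alpha|\to\infty$.* Let $\mathcal U=\{t:u>0\}$. On $\mathcal U$, $z$ has the sign of $\alpha$ and $|z|>|\alpha|/2$. We show that the gain off $\mathcal U$ exceeds the loss on it.

Off $\mathcal U$ the pair is not blocked, and (3) gives
$$S\le-\Gamma+\sqrt K\sigma a_0,\qquad\Gamma:=h-K'G(b_0-u)-G(b_1-u)\ge0.$$
In particular $S^*\le\sqrt K\sigma a_0$ there. By (6),
$$\sqrt K\sigma\int Fa_0\le\sigma\Big(2\int Fa_0\Big)^{1/2}=o(1/\sigma).$$

For $|t-\sigma|\le3$ we have $S^*=S$ and $-u\ge\varepsilon:=\alpha^2/(4\sigma x)$, where $\sigma\varepsilon\to\infty$. At these levels $c\le b_i\le\sigma+4$, so (9) gives $\Gamma\ge c\lambda/\sigma$. In Case B we also have $F\ge c$ and $b_1\le C$ there, so $\Gamma\ge c\min(\varepsilon,1)$. Since $\Pr(|M-\sigma|\le3)\ge1/2$,
$$\limsup\ \sigma\int_{\mathcal U^c}FS^*\ \begin{cases}<0&\text{in Case A},\\=-\infty&\text{in Case B}.\end{cases} \tag{14}$$

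For the loss, put $\beta_*=\sqrt{(2\sigma t-\sigma^2)_+}$, which is at most $\beta_+$ by (4). We claim that
$$\int_{\mathcal U}FS^*\le o(1/\sigma)+CI,\qquad I:=K\int_{\mathcal U}F\,\frac{e^{-\beta_*^2/2}}{1+\beta_*}\,dt. \tag{15}$$

In the left zone, this follows from (8) and (12).

In the right zone, $\omega>0$ and $\beta-D\ge\beta_*-\sigma\ge\sigma^{1/4}/2$. So (3) gives $S\le K'G(\beta_*)+G(\beta_*-\sigma)$. The first term is covered by $I$. The second has integral $o(1/\sigma)$, by the substitution $w=\beta_*-\sigma$, for which $dt=(1+w/\sigma)\,dw$.

If $\mathcal U$ meets the central zone, then $|\alpha|\le3\sigma^{1/4}$ and $x\ge1/2$. There $u\le z^2/\sigma\le\min(1,b_1/2)$, and (3) and (9) give
$$S\le K'G(\beta_*)+C\frac{z^2}\sigma a_1e^{|t-s|}+C\sigma a_0e^{C\sqrt\sigma}.$$
The first term is again covered by $I$. The second contributes $o(1/\sigma)$ by Cauchy–Schwarz and concentration, since $|z|>|\alpha|/2\to\infty$. The third contributes $o(1/\sigma)$ by (6). This proves (15).

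We now bound $I$.

- If $\alpha\to+\infty$, then eventually $\mathcal U\subset[\sigma+2,\infty)$. There $Ke^{-\beta_*^2/2}\le e^{\sigma-\sigma(t-\sigma)}$, so $I=o(1/\sigma)$.
- If $\alpha\to-\infty$ in Case A, then eventually $\mathcal U\subset(-\infty,L-1]$. So
$$I\le K\int_{-\infty}^{L-1}\Phi^{K'}\le K(L+1)\exp(-e^{L/2})=o(1/\sigma).$$
- If $\alpha\to-\infty$ in Case B, put $w=\sigma-t\ge|\alpha|/2$. Then
$$\Phi(t-s)\le\frac{2\varphi(w)e^{\delta w}}w,\qquad w^2+\beta_*^2\ge t^2,\qquad w(1+\beta_*)\ge\frac\sigma4.$$
The function $K\varphi\Phi^{K'}$ is the density of a maximum of $K$ standard normals, whose mean is at least $L$. By concentration and $\delta\le1/(s-L)$,
$$I\le\frac8\sigma\int K\varphi(t)\Phi(t)^{K'}e^{\delta(\sigma-t)}dt\le\frac8\sigma e^{\delta(\sigma-L)+\delta^2/2}\le\frac C\sigma.$$

In every case, (14) and (15) show that $\int FS^*<0$ eventually. □

**Proof of Theorem 6.** We follow the argument of [14]. Work along a subsequence on which Lemma 8 holds almost surely, and rescale and rotate the rows as in that lemma.

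For any centers, the square root of the k-means cost is 1-Lipschitz in the data distribution with respect to $W_2$. So the returned centers form a minimizing sequence for the limiting law. For Algorithm 1 this law has a constant first coordinate, which optimal centers must share, so its minimizer is given by Theorem 2(a). For Algorithm 1′ it is given by Theorem 2(b).

Along any further subsequence, we may assume that each center converges or escapes to infinity. By Fatou's lemma, the finite limits attain the minimal cost. By uniqueness, no center escapes and the limits are the points $\sigma\bar e_k$.

The returned assignment has average cost within $o(1)$ of the nearest-center assignment, and the limiting law gives no mass to the cell boundaries. Hence all but $o(n)$ nodes are assigned by the Bayes rule. The fraction assigned correctly tends to $\Pr(Y_J=M)=\int\varphi(t-s)\Phi(t)^{K-1}dt$, and no relabeling improves on the Bayes rule. □

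**Proof of Theorem 7.** For a nonempty set $T$ with $|T|\le n/2$, let $f_T$ be its indicator vector, centered and scaled to unit length. Let $\hat u$ be the second column of $\hat U$. By Lemma 8, the partition $(T,T^c)$ has k-means cost $1-\langle\hat u,f_T\rangle^2+o(1)$, uniformly in $T$. The trivial partition has cost $1+o(1)$.

Again work along subsequences, and let $|T|/n\to\varpi$.

If $\varpi=0$, then $f_T=1_T/\sqrt{|T|}+o(1)$. Convergence in $W_2$ gives $\sum_{i\in T}\xi_i^2\to0$. Thus
$$\langle\hat u,f_T\rangle^2=(1-\theta^{-2})\frac{|T\cap\mathcal C|^2}{m|T|}+o(1).$$
The largest possible limit is $1-\theta^{-2}$. It is attained exactly when $|T\triangle\mathcal C|=o(m)$.

If $\varpi=\Phi(t)>0$, then $\langle1_{\mathcal C},f_T\rangle/\sqrt m\to0$. The best sets consist of the largest or the smallest entries of $\xi$, so the largest possible limit is
$$\theta^{-2}\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}=\theta^{-2}r(t)r(-t).$$
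Since $(\log r)''=-v<0$, this is uniquely maximized at $t=0$, where it equals $2/(\pi\theta^2)$.

Comparing $1-\theta^{-2}$ with $2/(\pi\theta^2)$ proves both parts. □

**Proof of Lemma 8.** Let $W=(A-\mathbb EA)/\sqrt\tau$. In both settings its entries are bounded by $\tau^{-1/2}=o((\log n)^{-1/2})$, and the variances in each row sum to $1+o(1)$. In setting (ii), this uses
$$mB_{11}(1-B_{11})/\tau=O(m/n+\tau^{-1/2})\to0. \tag{16}$$
For symmetric matrices with independent centered entries, these two properties imply $\|W\|\le2+o(1)$ almost surely [8, Section 4].

We also use the linear case of [18, Theorem 2.4], which says the following. Let $H$ be an $n\times n$ symmetric matrix with zero diagonal and independent centered entries above it. Assume that:

- $n\,\mathrm{Var}H_{ij}\to1$ uniformly over $i\ne j$;
- $n\max_{i,j}\mathbb E|H_{ij}|^k\to0$ for each $k\ge3$;
- $\|H\|\le C$ almost surely for large $n$.

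Let $z_0$ and a vector of labels be independent of $H$, with $\|z_0\|^2/n\to1$. Assume their joint empirical law converges almost surely, with all moments, to a law with a finite exponential moment. Define
$$z_1=Hz_0,\qquad z_{k+1}=Hz_k-z_{k-1}. \tag{17}$$
Then, for fixed $\ell$, the empirical law of the labels and $z_0,\dots,z_\ell$ converges almost surely in $W_2$. In the limit, $z_1,\dots,z_\ell$ are independent standard normals, independent of the label and $z_0$.

*Reduction to approximate eigenvectors.* In both settings,
$$A/\sqrt\tau=W+\varrho\,ww^T+\theta\Pi+o(1)$$
in operator norm. Here $\varrho\to\infty$, the unit vector $w$ is within $o(1)$ of a constant vector, $\Pi$ is a projection, and $\varrho ww^T+\theta\Pi$ has rank $K$. In (i), $w$ is constant and $\Pi$ projects onto the column space of $\Psi$. In (ii), $w$ is proportional to $1_{\mathcal C^c}+(B_{12}/B_{22})1_{\mathcal C}$, and $\Pi=ff^T$ with $f=1_{\mathcal C}/\sqrt m$.

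By interlacing, all but the top $K$ eigenvalues lie in $[-2-o(1),2+o(1)]$. The top eigenvalue diverges, and its eigenvector is $\pm w+o(1)$.

Suppose we find $K-1$ asymptotically orthonormal vectors $\eta$ with
$$\langle w,\eta\rangle=o(1),\qquad(W+\theta\Pi)\eta=(\theta+\theta^{-1})\eta+o(1). \tag{18}$$
After their components along $w$ are removed, they are approximate eigenvectors of $A/\sqrt\tau$. Since $\theta+\theta^{-1}>2$, they then agree with the last $K-1$ columns of $\hat U$, up to an orthogonal transformation and an error $o(1)$.

The series below are truncated at an index $\ell$. We let $n\to\infty$ and then $\ell\to\infty$. The truncation errors are $O(\theta^{-\ell})$ in relative norm.

(i) For a unit vector $c\in\mathbf 1^\perp\subset\mathbb R^K$, run (17) with $H=W$ and $z_0=\sqrt K\Psi c$. Let $\eta(c)=n^{-1/2}\sum_{k\ge0}\theta^{-k}z_k$. The recursion and the limit law give
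$$W\eta=(\theta+\theta^{-1})\eta-\theta z_0/\sqrt n+o(1),\qquad\Pi\eta=z_0/\sqrt n+o(1),$$
and $\langle w,\eta\rangle=o(1)$. So (18) holds.

The map $c\mapsto\eta(c)$ is linear. Let $c$ range over an orthonormal basis of $\mathbf 1^\perp$. By the Cramér–Wold device, the rows of the matrix with columns $\sqrt n\,\eta(c)$ converge, jointly with the labels, to
$$\sqrt K\,\bar e_J+(\theta^2-1)^{-1/2}\zeta,$$
where $\zeta$ is standard Gaussian in $\mathbf 1^\perp$ and independent of $J$. This law has covariance $\theta^2(\theta^2-1)^{-1}I$. Normalizing the columns and multiplying by $\theta\sqrt n$ gives $s\bar e_J+\zeta$.

(ii) Let $H$ be the block of $W$ on $\mathcal C^c\times\mathcal C^c$, and let $E$ be the block on $\mathcal C^c\times\mathcal C$. Run (17) with $z_0=\sqrt n\,Ef$. This vector is independent of $H$. Its entries are independent, asymptotically standardized binomials. Since $m\tau/n\to\infty$, their empirical law tends to $N(0,1)$ with all moments.

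We have $z_k=P_k(H)z_0$, where the $P_k$ are the orthonormal polynomials of the semicircle law. We claim that
$$E^TP_k(H)Ef=1\{k=0\}f+o(1). \tag{19}$$
Condition on $H$ with $\|H\|\le3$, and let $E_i$ be the columns of $E$. The off-diagonal terms $\sum_{j\ne i}f_jE_i^TP_k(H)E_j$ have second moment $O(1/n)$ for each $i$, so their total squared size is $O(m/n)$ in expectation. Each diagonal term $E_i^TP_k(H)E_i$ has variance $O(1/\tau)$. Its mean is $(1+o(1))n^{-1}\mathrm{tr}P_k(H)$, which tends to $1\{k=0\}$ by the semicircle law. This proves (19).

Let $\eta$ equal $f$ on $\mathcal C$ and $n^{-1/2}\sum_{k\ge0}\theta^{-k-1}z_k$ on $\mathcal C^c$. On $\mathcal C^c$, (17) gives $W\eta=(\theta+\theta^{-1})\eta+o(1)$. On $\mathcal C$, (16) and (19) give $W\eta=\theta^{-1}f+o(1)$. Since $\Pi\eta=f$ and $\langle w,\eta\rangle=o(1)$, (18) holds. Finally, $\|\eta\|^2\to\theta^2/(\theta^2-1)$, and normalizing $\eta$ gives (ii). □
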